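\documentclass[12pt]{article}
\usepackage{amssymb,amsmath,amsthm,mathrsfs,booktabs,float}
\usepackage{algorithm,algpseudocode}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\REC}{\mathrm{REC}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\begin{document}
\title{A Sharp Restricted Eigenvalue Threshold for Polynomial-Time Sparse Recovery under the Randomized Exponential Time Hypothesis}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Global minimizers over the nonconvex $\ell_p$ ball recover sparse signals under weaker spectral conditions than $\ell_1$ minimization needs. We ask how much of this gain an efficient algorithm can obtain, assuming the randomized exponential time hypothesis. For matrices with columns of norm at most one, we find the exact threshold for polynomial-time recovery of $k$-sparse signals from noiseless data, in terms of the lower restricted eigenvalue of order $tk$. It is $1-t/4$ for $t\le2$ and $1/t$ for $t\ge2$, and $\ell_1$ minimization attains it. At order $2k$ and for large $k$, the global $\ell_p$ solution succeeds above $p/(1+p)$, while no polynomial-time algorithm succeeds on all instances below $1/2$. We also prove worst-case hardness under the restricted isometry condition $\delta_{2k}\le0.7446$, whereas $\ell_1$ minimization is known to succeed for $\delta_{2k}\le0.7071$. The hard instances hide a satisfying assignment in a subspace over a finite field, and their spectral bounds follow from an inverse theorem for point--hyperplane incidences.
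\end{abstract}

{\small\textbf{\textit{Keywords---}} $\ell_p$ ball, Sparse recovery, Restricted eigenvalues, Restricted isometry property, Computational lower bounds}

\section{Introduction}
Let $\hat x\in\R^n$ be $k$-sparse, let $A\in\R^{m\times n}$ and put $b=A\hat x$. We consider recovering $\hat x$ through the nonconvex problem
\begin{equation}\label{P}\tag{$\mathscr P$}
\min_{x\in\R^n}\ f(x):=\tfrac12\|Ax-b\|_2^2\qquad\text{s.t.}\quad \|x\|_p^p\le\gamma,
\end{equation}
where $p\in(0,1)$ and $\gamma=\|\hat x\|_p^p$. Yang, Wang, Zhu and Wang \cite{source} proposed a hybrid of the Frank--Wolfe and gradient projection methods for such problems, and applied it to signal recovery. Their analysis concerns stationary points. The theoretical reason to prefer $p<1$ concerns global solutions, which equal $\hat x$ under weaker spectral conditions than those needed for $p=1$ \cite{DG,FL,ZL}. This raises the question of whether any efficient method can deliver the stronger guarantee.

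The spectral conditions involve the lower restricted eigenvalue and the restricted isometry constant of order $r$,
\[
\alpha_r(A):=\min_{x}\|Ax\|_2^2,\qquad \delta_r(A):=\max_x\big|\|Ax\|_2^2-1\big|,
\]
where $x$ ranges over the $r$-sparse unit vectors. An \emph{instance} is a rational triple $(A,b,k)$ with $b=A\hat x$ for a $k$-sparse $\hat x$. We call $A$ \emph{normalized} if its columns have Euclidean norm at most one.

\begin{definition}
Fix $t>0$ and $\alpha\in(0,1]$. The problem $\REC(t,\alpha)$ is to find a $k$-sparse solution of $Ax=b$, given an instance in which $A$ is normalized and $\alpha_{\lceil tk\rceil}(A)\ge\alpha$.
\end{definition}

Our lower bounds use one standard worst-case hypothesis \cite{IP}.

\begin{assumption}[Randomized exponential time hypothesis]\label{eth}
For some $c>0$, no randomized algorithm decides 3-SAT on $N$ variables in time $O(2^{cN})$.
\end{assumption}

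The main result locates the boundary of tractability at
\[
\alpha_*(t):=\begin{cases}1-t/4,&0<t\le2,\\ 1/t,&t\ge2.\end{cases}
\]

\begin{theorem}[Sharp threshold]\label{main}
Fix $t>0$ and $\alpha\in(0,1]$.
\begin{itemize}
\item[(i)] If $\alpha>\alpha_*(t)$, or if $t\ge2$ and $\alpha=\alpha_*(t)$, then $\REC(t,\alpha)$ is solvable in polynomial time. Indeed, $\hat x$ is the unique minimizer of $\|x\|_1$ subject to $Ax=b$. This holds for all $k$ if $t\ge2$, and for all sufficiently large $k$ if $t<2$.
\item[(ii)] If $\alpha<\alpha_*(t)$ and Assumption \ref{eth} holds, then no randomized polynomial-time algorithm solves $\REC(t,\alpha)$.
\end{itemize}
\end{theorem}

The same construction gives hardness under the restricted isometry property.

\begin{theorem}[Hardness under restricted isometry]\label{rip}
Suppose Assumption \ref{eth} holds. Fix $t\ge2$, put $\omega=\sqrt{1-1/t}$, and fix $\delta$ with
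\[
\frac{1+\omega}{3-\omega}<\delta<1 .
\]
Then no randomized polynomial-time algorithm recovers $\hat x$ on all instances with $\delta_{\lceil tk\rceil}(A)\le\delta$.
\end{theorem}

Cai and Zhang \cite{CZ} proved that $\ell_1$ minimization succeeds when $\delta_{\lceil tk\rceil}<\omega$. In terms of the restricted condition number $(1+\delta)/(1-\delta)$, their bound is $(1+\omega)/(1-\omega)$ and ours is $2/(1-\omega)$. The two differ by exactly one for every $t\ge2$. Table \ref{tab} gives numerical values. We do not locate the threshold inside this window.

\begin{table}[H]
\centering
\caption{Exact recovery under a bound on $\delta_{tk}$.}\label{tab}
\begin{tabular}{lcccc}
\toprule
 &$t=2$&$t=3$&$t=4$&$t=10$\\
\midrule
Solved by $\ell_1$ minimization \cite{CZ}&0.7071&0.8164&0.8660&0.9486\\
Hard under Assumption \ref{eth}&0.7446&0.8320&0.8745&0.9500\\
\bottomrule
\end{tabular}
\end{table}

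Global solutions of \eqref{P} do go below $\alpha_*(t)$, for every $p<1$.

\begin{theorem}[The gap for \eqref{P}]\label{lp}
Fix $p\in(0,1)$.
\begin{itemize}
\item[(i)] Fix $t\ge2$ and $\alpha>p^2/(t-2+p+p^2)$, a bound strictly smaller than $\alpha_*(t)$. On every instance of $\REC(t,\alpha)$ with $k$ sufficiently large, $\hat x$ is the unique global solution of \eqref{P}.
\item[(ii)] Fix $\alpha\in(0,1/2)$ and suppose Assumption \ref{eth} holds. Consider the instances of $\REC(2,\alpha)$ in which $\hat x\in\{0,1\}^n$, $\gamma=k$, and
\begin{equation}\label{growth}
f(x)\ge\tfrac{1-p}{10}\|x-\hat x\|_2^2\quad\text{for every feasible }x .
\end{equation}
No randomized polynomial-time algorithm finds, on all of them, a feasible point with $f(x)\le(1-p)k/20$.
\end{itemize}
\end{theorem}

The Frank--Wolfe step of \cite{source} rests on the fact that the convex hull of an $\ell_p$ ball is an $\ell_1$ ball. Our results say that, as far as lower restricted eigenvalues are concerned, no efficient algorithm has a better worst-case threshold than the $\ell_1$ ball provides.

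\subsection{Related Literature and Our Contributions}
\textbf{Relation with recovery guarantees.} Sharp restricted isometry conditions for $\ell_1$ and $\ell_p$ minimization are studied in \cite{CZ,DG,ZL}. Sharpness there means that one particular decoder fails on some matrix. Bahmani and Raj \cite{BR} analyze gradient projection for \eqref{P} under restricted isometry conditions. Lower restricted eigenvalues and column bounds are known to suffice for $\ell_1$ methods, by Maurey's sampling argument \cite{LM,Ol}. Our positive results are a tight version of that argument. The main work of this paper is the matching lower bound.

\textbf{Relation with hardness results.} Finding sparsest solutions \cite{Nat} and minimizing $\|x\|_p^p$ \cite{GJY} are NP-hard for general matrices. Computing restricted isometry constants is also NP-hard \cite{TP}, but this does not address recovery when a bound is promised. Lower bounds for sparse regression with ill-conditioned designs appear in \cite{GVV,ZWJ}. The papers \cite{BDT,KKMR} start from the conjectured average-case hardness of detecting a sparse negative spike in a covariance matrix. We also use a negative spike, and we construct it from a worst-case formula.

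Two recent works are the closest to ours. Lin, Mirrokni and Woodruff \cite{LMW} show, under a small-set expansion hypothesis, that the output sparsity of efficient sparse least squares must grow almost linearly with the restricted condition number. Their matrices have full column rank, so noiseless recovery is easy for them. Kudria and Luo \cite{KL} prove hardness of decoding codes and lattices inside the uniqueness radius. That promise concerns minimum distance and not restricted eigenvalues.

Our contributions are as follows.
\begin{itemize}
\item[1.] \textbf{An exact threshold over all efficient algorithms.} Under Assumption \ref{eth}, Theorem \ref{main} is sharp at every order $tk$. One family of hard matrices is nearly extremal at all orders at once (Theorem \ref{profile}), so combining lower restricted eigenvalues of several orders does not help.
\item[2.] \textbf{Noiseless hardness at explicit restricted isometry constants.} The instances behind Theorems \ref{main}--\ref{lp} have binary signals and $m=O(k\log(n/k))$ rows. Under Assumption \ref{eth}, they can be chosen so that even a fixed small correlation with $\hat x$ is hard to achieve.
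\item[3.] \textbf{A worst-case negative spike.} We reduce satisfiability to finding a sparse kernel vector of a matrix that is nearly an isometry on sparse vectors, up to an explicit term of rank two (Theorem \ref{plant}).
\end{itemize}

\subsection{Organization}
Section \ref{sec:red} presents the reduction. Section \ref{sec:thr} derives Theorems \ref{main}--\ref{lp}, and Section \ref{sec:con} concludes. Two structural lemmas are proved in Appendix \ref{app}.

\subsection{Notation and Preliminaries}
We write $\|\cdot\|=\|\cdot\|_2$ and $[n]=\{1,\dots,n\}$. For an index set $S$, the vector $\one_S$ is its indicator, $x_S$ is the restriction of $x$, and $x(S)=\sum_{i\in S}x_i$. A vector $z\ne0$ is \emph{$\eta$-correlated} with $\hat x$ if $\la z,\hat x\ra\ge\eta\|z\|\|\hat x\|$. Time is measured in the bit model, and randomized algorithms must succeed with probability at least $2/3$.

Let $q\ge4$ be a power of two and $\F=\F_q$. Coordinate spaces over $\F$ carry the standard bilinear form, and products and squares of vectors are entrywise. A \emph{point} is a one-dimensional subspace of $\F^{2\nu}$. We write $\PP$ for the set of points and $\PP H$ for those in a subspace $H$. If $\dim H=\nu$, then
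\[
|\PP H|=|\PP H^\perp|=k_0:=\frac{q^\nu-1}{q-1},
\]
and a point outside $\PP H^\perp$ is orthogonal to exactly $k_0-q^{\nu-1}\le k_0/q$ points of $\PP H$. For $X,Y\subseteq\PP$, let $I(X,Y)$ be the number of orthogonal pairs in $X\times Y$.

We use four known results.

\begin{proposition}\label{known}
\begin{itemize}
\item[(i)] \emph{(Unique 3-SAT \cite{CIKP}.)} Suppose that, for every $c>0$, a randomized algorithm finds in time $O(2^{cN})$ the solution of any 3-CNF formula with $N$ variables and exactly one solution. Then Assumption \ref{eth} is false.
\item[(ii)] \emph{(Schwartz--Zippel \cite{Sch}.)} Evaluate a nonzero polynomial of degree at most $d$ at independent uniform elements of a $q$-element subset of its field. It vanishes with probability at most $d/q$.
\item[(iii)] \emph{(Balog--Szemer\'edi--Gowers \cite{TV}, followed by Ruzsa \cite{Ru}.)} For every $c>0$ there is $K\ge1$ with the following property. If a finite nonempty subset $Z$ of an $\F_2$-vector space has at least $c|Z|^3$ quadruples with sum zero, then some additive subgroup $G$ satisfies $|G|\le K|Z|$ and $|Z\cap G|\ge|Z|/K$.
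\item[(iv)] \emph{(Subspace embedding \cite{Ach,BDDW}.)} Let $\Xi$ be a matrix of independent uniform signs with $m$ rows, and fix a subspace of dimension at most $d$. For $\epsilon\in(0,1)$, the bound $|\|\Xi v\|^2/m-\|v\|^2|\le\epsilon\|v\|^2$ holds on the whole subspace, except with probability $2e^{c_1d-c_2m}$. Here $c_1,c_2>0$ depend only on $\epsilon$.
\end{itemize}
\end{proposition}

\section{A Reduction for Generating Hard Instances of \eqref{P}}\label{sec:red}
We first hide a sparse vector in the kernel of a matrix. Section \ref{sec:thr} turns this into a recovery instance by appending a single row.

\subsection{Main Reduction Framework}
Throughout this section, fix $\epsilon\in(0,1)$ and an integer $C\ge4/\epsilon^2$.

\begin{definition}
Let $B\in\mathbb Q^{m\times n}$ and let $S_1,S_2\subseteq[n]$ be disjoint sets of size $k/2$. The pair $(B,k)$ is \emph{$(\epsilon,C)$-planted} with signal $\hat x=\one_{S_1\cup S_2}$ if $B\hat x=0$ and
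\begin{equation}\label{spike}
\Big|\|Bx\|^2-\Big(\|x\|^2-\frac4k\,x(S_1)\,x(S_2)\Big)\Big|\le\epsilon\|x\|^2\quad\text{for all $Ck$-sparse }x .
\end{equation}
\end{definition}

\begin{theorem}\label{plant}
Under Assumption \ref{eth}, no randomized polynomial-time algorithm finds a vector $\epsilon$-correlated with $\hat x$ on every $(\epsilon,C)$-planted pair. This remains true for pairs with $n\ge k^{4/3}$, $m=O_{\epsilon,C}(k\log(n/k))$ and $k$ larger than any fixed constant.
\end{theorem}

Algorithm \ref{alg} describes the reduction. It builds on the classical fact that the Fourier transform maps the indicator of a subgroup to a multiple of the indicator of its annihilator \cite{DS}. We delete columns from a dictionary of spikes and characters so that only one such pair survives. The field size $q$ depends only on $\epsilon$ and $C$. The block length $g$ is an arbitrarily large constant, chosen afterwards.

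\begin{algorithm}[H]
\caption{Solving Unique 3-SAT with a solver for planted pairs}\label{alg}
\begin{algorithmic}[1]
\State Split the variables into blocks of length $g$.
\For{each profile $\Pi$}
\State Form the point sets $T_1,T_2$. \Comment{\S\ref{sec:enc}}
\State Form the matrix $B$ and put $k=2k_0$. \Comment{\S\ref{sec:mat}}
\State Run the solver on $(B,k)$, stopping at its time bound.
\State Decode its output. \Comment{Lemma \ref{decode}}
\State Return the decoded assignment if it satisfies the formula.
\EndFor
\end{algorithmic}
\end{algorithm}

\subsubsection{Encoding Block}\label{sec:enc}
Take a 3-CNF formula with $N$ variables and exactly one solution. By adding variables with forced values, we may assume that $N=gL$ and that $L\ge D:=2^g$. We call the elements of $\mathcal D=\{0,1\}^g$ \emph{labels}. An assignment is then a map $c:[L]\to\mathcal D$, and $c^*$ denotes the solution.

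A clause is given by a triple of blocks and a \emph{type} $\theta$, which records the sign of each literal and its position inside its block. Repeated literals are allowed, and there are $(2g)^3$ types. Let $\mathcal E_\theta\subseteq[L]^3$ list the clauses of type $\theta$, and let $\mathcal R_\theta\subseteq\mathcal D^3$ be the label triples that satisfy such a clause. We add one more type, with
\[
\mathcal E_0=\{(i,i,i):i\in[L]\},\qquad \mathcal R_0=\mathcal D^3 .
\]
Maps act on triples entrywise, and images are always taken as multisets.

A \emph{profile} $\Pi=(\Pi_\theta)$ gives, for each type, a multiset of $|\mathcal E_\theta|$ elements of $\mathcal R_\theta$. There are at most $(L^3+1)^{D^3(8g^3+1)}$ profiles, which is polynomial in $N$ for fixed $g$. The \emph{correct} profile is $\Pi_\theta=c^*(\mathcal E_\theta)$. Grouping variables and guessing multiplicities are devices also used for graph embedding problems in \cite{Cy}.

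Let $V=\F^{[L]\sqcup\mathcal D}$, so that $V$ has one coordinate for each block and each label. Put
\[
\nu=2L+D,\qquad \F^{2\nu}=V\times V\times V\times\F^{L-D}.
\]
Let $T_1\subseteq\PP$ consist of the points spanned by vectors $(y,y',v,o)$ with
\begin{gather}
\la y^2,v\ra=\la y'^2,v\ra=\la yy',v\ra=\la\one,v\ra=0,\label{t1}\\
y(\mathcal E_\theta)=y(\Pi_\theta)\quad\text{for every type }\theta.\label{hist}
\end{gather}
In \eqref{hist} we view $y$ as a map from $[L]\sqcup\mathcal D$ to $\F$, so both sides are multisets in $\F^3$. Let $T_2\subseteq\PP$ consist of the points spanned by vectors $(w,w',z,o)$ with
\begin{equation}\label{t2}
\la z^2,w\ra=\la z^2,w'\ra=0,\qquad o=0 .
\end{equation}
All these conditions are invariant under nonzero scalings. For an assignment $c$, define
\[
U(c)=\{y\in V:y_i=y_{c(i)}\text{ for all }i\in[L]\}.
\]
This space has dimension $D$. Hence
\[
\Gamma=U(c^*)\times U(c^*)\times U(c^*)^\perp\times\F^{L-D}
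\]
has dimension $\nu$. The next lemma, proved in Appendix \ref{app:enc}, shows that $T_1$ and $T_2$ single out $\Gamma$.

\begin{lemma}\label{enc}
Let the profile be correct. Then $S_1:=\PP\Gamma\subseteq T_1$ and $S_2:=\PP\Gamma^\perp\subseteq T_2$. Moreover, if a $\nu$-dimensional subspace $H$ satisfies
\[
\min\{|T_1\cap\PP H|,\ |T_2\cap\PP H^\perp|\}>\frac{7k_0}{q-1},
\]
then $H=\Gamma$.
\end{lemma}

To pass from subspaces to arbitrary supports we use an inverse theorem, proved in Appendix \ref{app:inv}. It is essential that its constant $\beta$ depends on neither $q$ nor $\nu$.

\begin{lemma}\label{inv}
For all $C_0\ge1$ and $\epsilon_0>0$ there are $\beta>0$ and $q_0$ with the following property. Let $q\ge q_0$ be a power of two and let $\nu\ge1$. If $X,Y\subseteq\PP$ satisfy $|X|,|Y|\le C_0k_0$ and $I(X,Y)\ge\epsilon_0k_0^2$, then some $\nu$-dimensional subspace $H$ satisfies
\[
|X\cap\PP H|\ge\beta k_0\quad\text{and}\quad|Y\cap\PP H^\perp|\ge\beta k_0 .
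\]
\end{lemma}

Apply Lemma \ref{inv} with $C_0=2C$ and $\epsilon_0=\epsilon^2/16$. Fix a power of two $q\ge q_0$ with $q-1>\max\{7/\beta,\,6C/\epsilon\}$, and put $k=2k_0$. For the correct profile, all $X\subseteq T_1$ and $Y\subseteq T_2$ of size at most $Ck$ satisfy
\begin{equation}\label{few}
I(X\setminus S_1,\,Y)<\frac{\epsilon^2k_0^2}{16},\qquad I(X,\,Y\setminus S_2)<\frac{\epsilon^2k_0^2}{16}.
\end{equation}
Indeed, if one of these failed, Lemma \ref{inv} would give a subspace $H$, and Lemma \ref{enc} would force $H=\Gamma$. This is impossible, because $X\setminus S_1$ misses $\PP\Gamma$ and $Y\setminus S_2$ misses $\PP\Gamma^\perp$.

\subsubsection{Measurement Block}\label{sec:mat}
Define a symmetric rational matrix indexed by $\PP\times\PP$:
\[
F_{\xi\xi'}=\begin{cases}1/k_0,&\xi\perp\xi',\\ 1/k_0-q^{1-\nu},&\text{otherwise.}\end{cases}
\]
Entries of the second kind have modulus at most $1/((q-1)k_0)$.

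\begin{lemma}\label{four}
We have $F\one=\one$, $F^2=I$ and $F\one_{S_2}=\one_{S_1}$.
\end{lemma}
\begin{proof}
There are $k_0(q^\nu+1)$ points, and $q^{2\nu-1}$ of them are not orthogonal to a given one. So every row of $F$ sums to one.

Let $\mathcal N$ be the $0/1$ orthogonality matrix. Counting the points in subspaces of codimension one and two shows that $\mathcal N^2-q^{2\nu-2}I$ is a multiple of $\one\one^T$. On $\one^\perp$ we have $F=q^{1-\nu}\mathcal N$, so $F^2=I$.

A point of $S_1$ is orthogonal to all of $S_2$. Any other point is orthogonal to all but $q^{\nu-1}$ points of $S_2$. This gives the last identity.
\end{proof}

Index the columns by $T_1\sqcup T_2$, so that $n=|T_1|+|T_2|$. Write $x=(x^1,x^2)$, and extend both parts by zero to $\PP$. Define
\[
B_0x=x^1-Fx^2,\qquad B=m^{-1/2}\,\Xi B_0,
\]
where $m$ is a perfect square and $\Xi$ is a random sign matrix with $m$ rows.

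\begin{lemma}\label{mat}
Let the profile be correct. For a suitable $m=O_{\epsilon,C}(k\log n)$, the pair $(B,k)$ is $(\epsilon,C)$-planted with probability at least $3/4$. The pair $(B_0,k)$ is always $(\epsilon,C)$-planted.
\end{lemma}
\begin{proof}
Lemma \ref{four} gives $B_0\hat x=0$ and $\|B_0x\|^2=\|x\|^2-2\la x^1,Fx^2\ra$. Let $x$ be $Ck$-sparse, and let $X$ and $Y$ be the supports of $x^1$ and $x^2$. The matrix $F-k_0^{-1}\one_{S_1}\one_{S_2}^T$ vanishes on $S_1\times S_2$ and agrees with $F$ elsewhere. By \eqref{few}, its restriction to $X\times Y$ has squared Frobenius norm at most
\[
\frac{2\epsilon^2}{16}+\frac{4C^2}{(q-1)^2}\le\frac{\epsilon^2}4 .
\]
Since $2\|x^1\|\|x^2\|\le\|x\|^2$, the matrix $B_0$ satisfies \eqref{spike} with $\epsilon/2$ in place of $\epsilon$.

The images under $B_0$ of the $Ck$-sparse vectors lie in at most $n^{Ck}$ subspaces of dimension at most $Ck$. Apply Proposition \ref{known}(iv) to each with accuracy $\epsilon/4$, and take a union bound. As $\|B_0x\|^2\le2\|x\|^2$, the additional error is at most $\epsilon\|x\|^2/2$.
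\end{proof}

\subsection{Decoding the Assignment}
\begin{lemma}\label{decode}
Let the profile be correct. Given a rational vector $z$ that is $\epsilon$-correlated with $\hat x$, one can find $c^*$ in time polynomial in $q^\nu$ and the lengths of $z$ and of the formula.
\end{lemma}
\begin{proof}
Let $W$ index the $Ck$ entries of $z$ of largest modulus, or all entries if $n<Ck$. For the analysis, scale $z$ so that $\|z\|^2=k$. Entries outside $W$ have modulus at most $C^{-1/2}\le\epsilon/2$. With $S=S_1\sqcup S_2$, we get
\[
\epsilon k\le\la z,\hat x\ra\le\sqrt{k|W\cap S|}+\epsilon k/2 .
\]
Thus $|W\cap S_j|\ge\epsilon^2k_0/4$ for some $j\in\{1,2\}$. We try both values, and describe the case $j=1$. The other case is symmetric.

Put $X=W\cap T_1$. Let $Y$ consist of the points of $T_2$ that are orthogonal to at least $\epsilon^2k_0/4$ points of $X$. Then $S_2\subseteq Y$. Also $|Y\setminus S_2|<k_0/2$, since a subset of $Y\setminus S_2$ of size $\lceil k_0/2\rceil$ would violate \eqref{few}.

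Each point of $S_1$ is orthogonal to at least $k_0$ points of $Y$. Any other point is orthogonal to at most $k_0/q+k_0/2<k_0$ of them. This identifies $S_1$, and hence $\Gamma$, $U(c^*)$ and $c^*$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{plant}]
We first check the size conditions. Let $M=L+D$. For each $z$, condition \eqref{t2} imposes at most one linear equation on each of $w$ and $w'$. Hence $n\ge q^{3M-3}$, while $k\le q^{2M}$. For large $N$ this gives $n\ge k^{4/3}$, and so $\log n\le4\log(n/k)$. Also $k\to\infty$ as $N\to\infty$.

Suppose a polynomial-time solver exists. By Lemmas \ref{mat} and \ref{decode}, the iteration of Algorithm \ref{alg} with the correct profile returns $c^*$ with probability at least $1/2$. Repetition amplifies this probability, and no iteration returns a wrong answer.

Each iteration takes time $N^{O(1)}q^{O(\nu)}$, with exponents independent of $g$. Since $\nu\le3N/g$, the total time is
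\[
N^{O_g(1)}\,2^{O(N\log q/g)} .
\]
The field size does not depend on $g$, and $g$ is arbitrary. By Proposition \ref{known}(i), this contradicts Assumption \ref{eth}.
\end{proof}

\section{Threshold Analysis}\label{sec:thr}
\subsection{Recovery Above the Threshold}
One sampling argument covers both $p=1$ and $p<1$.

\begin{lemma}\label{pos}
Let $A$ be normalized, $p\in(0,1]$, $r\ge2k$ and $d=\lceil pk\rceil$. Write $\alpha_r=\alpha_r(A)$ and suppose that
\[
\Delta:=\alpha_r-(1-\alpha_r)\frac{d^2}{k(r-2k+d)}\ge0 .
\]
Then every $x\ne\hat x$ with $\|x\|_p^p\le\|\hat x\|_p^p$ satisfies $Ax\ne b$ and $\|Ax-b\|^2\ge\frac\Delta2\|x-\hat x\|^2$.
\end{lemma}
\begin{proof}
Put $h=x-\hat x$. By subadditivity of $|\cdot|^p$, we have $\|h_{S^c}\|_p^p\le\|h_S\|_p^p$ when $S$ is the support of $\hat x$. The same then holds when $S$ indexes the $k$ entries of $h$ of largest modulus, and we use this $S$. Scale $h$ so that $\|h_S\|_p^p=k$. Then $\|h_S\|^2\ge k$ and $\|h_{S^c}\|_\infty\le1$. It follows that $\|h_{S^c}\|^2\le k$ and $\|h\|^2\le2\|h_S\|^2$.

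Let $j=k-d$, so that $0\le j\le(1-p)k$. Split $h=h'+h''$, where $h'$ keeps the $k+j$ largest entries, and put $\zeta=\|h''\|_\infty\le1$. Using $\zeta^{1-p}\le p+(1-p)\zeta$, we obtain
\[
\|h''\|_1\le\zeta^{1-p}(k-j\zeta^p)\le pk+\big((1-p)k-j\big)\zeta\le d .
\]

Let $s=r-2k+d$ and $v_0=\|h''\|_1^2/s$. Let $u$ be the average of $s$ independent vectors, each equal to $\|h''\|_1\operatorname{sgn}(h_i'')e_i$ with probability $|h_i''|/\|h''\|_1$. If $h''=0$, put $u=0$. Then $\E u=h''$. The vector $u$ is $s$-sparse with $\|u\|_1=\|h''\|_1$, so $\|u\|^2\ge v_0$. Since $h'+u$ is $r$-sparse and $A$ is normalized,
\[
\alpha_r(\|h'\|^2+v_0)\le\E\|A(h'+u)\|^2\le\|Ah\|^2+v_0-\|Ah''\|^2/s .
\]
We have $\alpha_r\le1$ and $v_0\le d^2\|h_S\|^2/(ks)$. Therefore
\[
\|Ah\|^2\ge\Delta\|h_S\|^2+\|Ah''\|^2/s ,
\]
which proves the stated inequality. If $Ah=0$, then $Ah''=0$, and hence $Ah'=0$. This is impossible, because $h'\ne0$ is $r$-sparse and $\Delta\ge0$ implies $\alpha_r>0$.
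\end{proof}

\begin{proof}[Proof of Theorem \ref{main}(i)]
For $p=1$, the condition $\Delta\ge0$ reads $\alpha_r\ge k/r$. Taking $r=\lceil tk\rceil$ settles the case $t\ge2$, since $\ell_1$ minimization is a linear program.

Now let $t<2$ and $r=\lceil tk\rceil\ge2$. Take a unit vector $x$ with $s$ nonzero entries, where $r<s\le2k$. Let $R$ be a uniform $r$-element subset of its support, and put $\pi_1=r/s$ and $\pi_2=\pi_1(r-1)/(s-1)$. Then
\[
\alpha\pi_1\le\E\|Ax_R\|^2\le\pi_2\|Ax\|^2+\pi_1-\pi_2 .
\]
Hence $1-\alpha_{2k}(A)\le(1-\alpha)(2k-1)/(r-1)$. As $k\to\infty$, the right side tends to $2(1-\alpha)/t<1/2$. So the case $t=2$ applies for large $k$. For bounded $k$, we enumerate all supports in polynomial time.
\end{proof}

\subsection{Hardness Below the Threshold}
Given a planted pair $(B,k)$ and rationals $\rho,\sigma>0$, we form
\begin{equation}\label{Ab}
A=\rho\begin{pmatrix}B\\ \sigma\one^T\end{pmatrix},\qquad b=\rho\begin{pmatrix}0\\ \sigma k\end{pmatrix}.
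\end{equation}
Then $b=A\hat x$, and $b$ is computed without knowing $\hat x$. We write $S=S_1\cup S_2$ and $\Sigma=\sum_ix_i$. For every $x$,
\begin{equation}\label{amgm}
4\,x(S_1)\,x(S_2)\le x(S)^2 .
\end{equation}

\begin{theorem}\label{profile}
Suppose Assumption \ref{eth} holds and fix $\eta\in(0,1/2)$. Consider the instances in which $A$ is normalized, $\hat x\in\{0,1\}^n$ has $k$ ones, and
\[
\alpha_r(A)\ge\alpha_*(r/k)-\eta\qquad\text{for every integer }r\ge1 .
\]
No randomized polynomial-time algorithm finds a vector $\eta$-correlated with $\hat x$ on all of them. This remains true with $m=O_\eta(k\log(n/k))$ and $k$ larger than any fixed constant.
\end{theorem}
\begin{proof}
Let $\epsilon=\eta/4$ and $C=\lceil4/\epsilon^2\rceil$. By Theorem \ref{plant}, it suffices to convert planted pairs with large $k$ into such instances. In \eqref{Ab}, take $\rho=1/(1+\epsilon)$. Choose $\sigma$ as the reciprocal of an integer, with
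\[
\mu:=\sigma^2k\in[1+1/\epsilon,\ 2/\epsilon].
\]
For large $k$ this is possible, and $\sigma^2\le\epsilon$. By \eqref{spike}, each column of $A$ has squared norm at most $\rho^2(1+2\epsilon)\le1$.

If $r>Ck$, then $\alpha_*(r/k)<\eta$ and there is nothing to prove. Let $r\le Ck$ and write $\alpha_*=\alpha_*(r/k)$. Take a unit vector $x$ with support $R$, where $|R|\le r$, and put $s=|R\cap S|\le k$. Splitting $\one_{R\cap S}$ into its components along and orthogonal to $\one_R$ gives
\[
|x(S)|\le\sqrt{s(1-s/|R|)}+|\Sigma|\le\sqrt{k(1-\alpha_*)}+|\Sigma| .
\]
The second step uses $\max_{0\le s\le k}s(1-s/r)=k(1-\alpha_*)$, the maximum being over real $s$. Consequently
\[
\frac{x(S)^2}k\le\frac{\mu}{\mu-1}(1-\alpha_*)+\frac{\mu\Sigma^2}{k}\le1-\alpha_*+\epsilon+\sigma^2\Sigma^2 .
\]
By \eqref{spike} and \eqref{amgm},
\[
\rho^{-2}\|Ax\|^2\ge1-\epsilon-\frac{x(S)^2}k+\sigma^2\Sigma^2\ge\alpha_*-2\epsilon .
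\]
Since $1-2\epsilon\le\rho^2\le1$, we conclude that $\|Ax\|^2\ge\alpha_*-\eta$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}(ii)]
Choose $0<\eta<\min\{1/2,\,\alpha_*(t)-\alpha\}$. As $\alpha_*$ is continuous, the instances of Theorem \ref{profile} with large $k$ belong to $\REC(t,\alpha)$. They have $\alpha_{2k}(A)>0$, so their only $k$-sparse solution is $\hat x$. A solver for $\REC(t,\alpha)$ would therefore contradict Theorem \ref{profile}.
\end{proof}

\subsection{Hardness Under Restricted Isometry}
To control the upper restricted eigenvalue, we give the last row of $A$ a smaller weight.

\begin{proof}[Proof of Theorem \ref{rip}]
Take $\epsilon$ small and $C\ge\max\{4/\epsilon^2,\,t+1\}$. Let $r=\lceil tk\rceil$ and $\tau=r/k\ge2$. For large $k$, choose the reciprocal $\sigma$ of an integer with $|\sigma^2r-1|\le\epsilon$. Let $x$ be an $r$-sparse unit vector, and write $a_1=x(S_1)$, $a_2=x(S_2)$ and $a_3=x(S^c)$. By \eqref{spike} and $\Sigma^2\le r$, the value $\rho^{-2}\|Ax\|^2$ is within $2\epsilon$ of
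\[
\mathcal Q(x)=1-\frac{4a_1a_2}k+\frac{\Sigma^2}r .
\]
We claim that
\begin{equation}\label{Q}
1-\sqrt{1-1/\tau}\le\mathcal Q(x)\le2 .
\end{equation}

For the lower bound, list the nonzero entries of $x$ and append zeros to get a vector in $\R^r$. Let $S'\subseteq[r]$ mark the nonzero entries that come from $S$, and put $\vartheta=|S'|/k\le1$. By \eqref{amgm}, $\mathcal Q(x)-1$ is at least the smallest eigenvalue of
\[
\frac1r\one\one^T-\frac1k\one_{S'}\one_{S'}^T .
\]
This matrix has at most two nonzero eigenvalues, with sum $1-\vartheta\ge0$ and product $-\vartheta(1-\vartheta/\tau)$. So the square of a negative eigenvalue is at most $\vartheta(1-\vartheta/\tau)$. This is at most $1-1/\tau$, because $\tau\ge2$.

If $a_1a_2\ge0$, the upper bound follows from $\Sigma^2\le r$. Suppose $a_1a_2<0$. Let $s_1,s_2,s_3$ count the nonzero entries in $S_1,S_2,S^c$, and put $s=\max\{s_1,s_2\}\le k/2$. By the Cauchy--Schwarz inequality,
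\[
1+\frac{4a_1a_2}k\ge\frac{a_1^2+a_2^2+2a_1a_2}s+\frac{a_3^2}{s_3}\ge\frac{\Sigma^2}{s+s_3}\ge\frac{\Sigma^2}r ,
\]
where $a_3^2/s_3$ is omitted if $s_3=0$. This proves \eqref{Q}.

Multiplication by $2/(3-\omega)$ maps $[1-\omega,2]$ onto the interval with center $1$ and radius $(1+\omega)/(3-\omega)<\delta$. Also $\tau\to t$ as $k\to\infty$. So we may fix $\epsilon$ small and a rational $\rho$ with $\rho^2$ close to $2/(3-\omega)$, such that $\delta_r(A)\le\delta$ for all large $k$. By Theorem \ref{plant}, even an $\epsilon$-correlated vector is hard to find on these instances.
\end{proof}

\subsection{Consequences for Nonconvex Constraints}
\begin{proof}[Proof of Theorem \ref{lp}]
For (i), apply Lemma \ref{pos} with $r=\lceil tk\rceil$. The quantity $d^2/(k(r-2k+d))$ tends to $p^2/(t-2+p)$. The assumed bound on $\alpha$ therefore gives $\Delta>0$ for large $k$. That bound is below $1/t$ exactly when $t(1+p)>2+p$, which holds for $t\ge2$.

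For (ii), take the instances of Theorem \ref{profile} with $\eta<1/2-\alpha$, and apply Lemma \ref{pos} with $r=2k$. Then
\[
\Delta\ge\tfrac12-\eta-\big(\tfrac12+\eta\big)\frac{\lceil pk\rceil}{k}\ge\tfrac25(1-p)
\]
for small $\eta$ and large $k$. This proves \eqref{growth}. A feasible point with $f(x)\le(1-p)k/20$ then satisfies $\|x-\hat x\|^2\le\|\hat x\|^2/2$. It is thus $2^{-1/2}$-correlated with $\hat x$, and Theorem \ref{profile} applies.
\end{proof}

\begin{remark}[Other regularizers]
The model in \cite{source} also allows constraints $\Phi(x)=\sum_i\phi(|x_i|)\le\gamma$. The proofs of Theorems \ref{rip} and \ref{profile} remain valid with $B_0$ in place of $B$, except for the bound on the number of rows. On the resulting instances, $\hat x$ is the only solution of $Ax=b$ with $\Phi(x)\le\Phi(\hat x)$, for every strictly concave increasing $\phi$ with $\phi(0)=0$.

To see this, let $Ax=b$. Lemma \ref{four} gives $x^1=Fx^2$ and $x^2=Fx^1$, and both parts have sum $k_0$. Put $\zeta_j=\max\{1,\|x^j\|_\infty\}$. The entries of $F$ have modulus at most $1/k_0$, so $\|x^1\|_1\ge k_0\zeta_2$ and $\|x^2\|_1\ge k_0\zeta_1$. By concavity,
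\[
\Phi(x)\ge k_0\Big(\frac{\zeta_2}{\zeta_1}\phi(\zeta_1)+\frac{\zeta_1}{\zeta_2}\phi(\zeta_2)\Big)\ge k\sqrt{\phi(\zeta_1)\phi(\zeta_2)}\ge k\phi(1)=\Phi(\hat x).
\]
Equality forces every nonzero entry to have modulus one. Then $x$ is $k$-sparse, and so $x=\hat x$.
\end{remark}

\section{Conclusion}\label{sec:con}
Under the randomized exponential time hypothesis, $\alpha_*(t)$ is the exact lower restricted eigenvalue threshold for efficient sparse recovery with normalized columns. For $t\ge2$, global solutions of \eqref{P} succeed below it, but no polynomial-time method can guarantee to find them there. These are worst-case statements, and they are compatible with the good behavior on Gaussian data reported in \cite{source}. Our reduction has superpolynomial size, so it does not give NP-hardness. We also leave the exact restricted isometry threshold undetermined within the windows of Table \ref{tab}.

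\appendix
\section{Proofs of Lemmas}\label{app}
\subsection{Proof of Lemma \ref{enc}}\label{app:enc}
The space $U(c^*)$ contains $\one$ and is closed under products. Its elements satisfy \eqref{hist}, because the profile is correct. Moreover,
\[
\Gamma^\perp=U(c^*)^\perp\times U(c^*)^\perp\times U(c^*)\times\{0\}.
\]
This proves the two inclusions.

Now let $H$ satisfy the density condition. Since $k_0\ge q^{\nu-1}$, a uniform vector of $H$ satisfies \eqref{t1}--\eqref{hist} with probability greater than $7/q$. The same holds for $H^\perp$ and \eqref{t2}. By Proposition \ref{known}(ii), the expressions in \eqref{t1} and \eqref{t2} are zero polynomials in linear coordinates on $H$ and $H^\perp$, respectively. In particular, $o=0$ on $H^\perp$. Hence
\[
H=H_0\times\F^{L-D},\qquad H^\perp=H_0^\perp\times\{0\},\qquad \dim H_0=\dim V+D .
\]

\emph{Step 1: $H_0$ is a product.} Let $U_1,U_2,W_3$ be the projections of $H_0$ to the three copies of $V$. Let $W_1,W_2,U_3$ be those of $H_0^\perp$. Take a vector whose $j$th component lies in $W_j^\perp$ and whose other components vanish. It belongs to $H_0$ if $j\le2$, and to $H_0^\perp$ if $j=3$. Thus $W_j^\perp\subseteq U_j$ for all $j$.

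For a subspace $U\subseteq V$, write $U^{(2)}=\{y^2:y\in U\}$. Squaring is an automorphism of $\F$, so $U^{(2)}$ is a subspace of the same dimension. Let $(y_{(a)},y'_{(a)},v_{(a)})$ be a basis of $H_0$, with coordinates $\tau_a$. Then
\[
\la y^2,v\ra=\sum_{a,b}\tau_a^2\tau_b\,\la y_{(a)}^2,v_{(b)}\ra .
\]
Distinct ordered pairs give distinct monomials, so every coefficient vanishes. This means $U_1^{(2)}\perp W_3$. Treating $\la y'^2,v\ra$ and the two cubics in \eqref{t2} in the same way, we get
\[
U_j^{(2)}\subseteq W_3^\perp\subseteq U_3,\qquad U_3^{(2)}\subseteq W_j^\perp\subseteq U_j\qquad(j=1,2).
\]
Comparing dimensions shows that all these inclusions are equalities. So $U_1=U_2=:U$, and $H_0$ contains $U\times U\times\{0\}$. It follows that
\[
H_0=U\times U\times(U^{(2)})^\perp,\qquad \dim U=D .
\]

\emph{Step 2: $U$ comes from a partition.} The equation $\la\one,v\ra=0$ gives $\one\in U^{(2)}$, so $\one\in U$. The equation $\la yy',v\ra=0$ gives $yy'\in U^{(2)}$ for all $y,y'\in U$. Taking $y'=\one$ shows that $U=U^{(2)}$. Hence $U$ is closed under products.

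Call two indices equivalent if every $y\in U$ takes the same value on them. If $i$ and $j$ are not equivalent, then $U$ contains a vector equal to $1$ at $i$ and $0$ at $j$. Multiplying such vectors gives the indicator of the class of $i$. So $U$ is the space of all vectors that are constant on classes, and there are exactly $D$ classes.

\emph{Step 3: the partition encodes $c^*$.} Let $\pi$ map each index to its class. Suppose that $\pi(\mathcal E_\theta)\ne\pi(\Pi_\theta)$ for some type $\theta$. Let $n_{abc}$ be the difference between the multiplicities of the class triple $(a,b,c)$ in these two multisets. The real polynomial
\[
\sum_{a,b,c}n_{abc}\,X_aX_b^2X_c^4
\]
has degree $7$. It is nonzero, since the binary digits of the exponents determine the triple.

A uniform $y\in U$ takes independent uniform values $y_a$ on the classes. Fix an injection $\iota:\F\to\R$. Condition \eqref{hist} forces the polynomial to vanish at $X_a=\iota(y_a)$. This has probability at most $7/q$, a contradiction. Therefore $\pi(\mathcal E_\theta)=\pi(\Pi_\theta)$ for all $\theta$.

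For $\theta=0$, this says that every block is equivalent to a label. So each of the $D$ classes contains a label, and hence exactly one. Thus $U=U(c)$ for an assignment $c$ with $c(\mathcal E_\theta)=\Pi_\theta$ for all $\theta$. The elements of $\Pi_\theta$ lie in $\mathcal R_\theta$, so $c$ satisfies the formula. We conclude that $c=c^*$ and $H=\Gamma$. \qed

\subsection{Proof of Lemma \ref{inv}}\label{app:inv}
Step 1 follows a route familiar from linearity and stabilizer testing \cite{AD,Sam}. Step 2 uses a pigeonhole argument from sum--product theory \cite{BKT}. Step 3 is a version of the principle that an almost invariant subgroup is close to an invariant one \cite{BL}. All constants below depend only on $C_0$ and $\epsilon_0$, and $q$ is large in terms of them.

\emph{Step 1: an additive subgroup.} Let $Z$ and $\widetilde Y$ be the sets of nonzero vectors that span points of $X$ and $Y$. Put $Q=q^\nu-1=(q-1)k_0$. The hypotheses give
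\begin{equation}\label{size}
\epsilon_0Q/C_0\le|Z|\le C_0Q,\qquad|\widetilde Y|\le C_0Q .
\end{equation}
Let $\chi:\F\to\{\pm1\}$ be a nontrivial additive character, and put $\widehat Z(y)=\sum_{z\in Z}\chi(\la z,y\ra)$. In the following sum, an orthogonal pair of points contributes $(q-1)^2$, and any other pair contributes $-(q-1)$. Hence
\[
\sum_{y\in\widetilde Y}\widehat Z(y)\ge\Big(\epsilon_0-\frac{C_0^2}{q-1}\Big)Q^2\ge\frac{\epsilon_0Q^2}2 .
\]
By orthogonality of characters and H\"older's inequality, the number of quadruples in $Z$ with sum zero is
\[
q^{-2\nu}\sum_y\widehat Z(y)^4\ge\frac{(\epsilon_0Q^2/2)^4}{(2Q)^2(C_0Q)^3}\ge\frac{\epsilon_0^4}{64C_0^6}|Z|^3 .
\]
Proposition \ref{known}(iii) gives a constant $K$ and an additive subgroup $G$ with $|G|\le K|Z|$ and $|Z\cap G|\ge|Z|/K$.

\emph{Step 2: $G$ is almost invariant under every scalar.} Put $Z'=Z\cap G$. Its dilates by nonzero scalars all lie in $Z$. For independent uniform $\lambda,\mu\in\F^*$, the Cauchy--Schwarz inequality gives
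\[
\E|G\cap\lambda G|\ge\E|\lambda Z'\cap\mu Z'|=\sum_{z\in Z}\Pr[z\in\lambda Z']^2\ge\frac{|Z'|^2}{|Z|}\ge\frac{|G|}{K^3}.
\]
So the set $\Lambda=\{\lambda\in\F^*:|G\cap\lambda G|\ge|G|/(2K^3)\}$ has at least $(q-1)/(2K^3)>\sqrt q$ elements.

Write $\dim_2$ for dimension over $\F_2$, and let $e(\lambda)=\dim_2(G+\lambda G)-\dim_2G$. On $\Lambda$ we have $e\le e_0:=\log_2(2K^3)$. The inclusions $(\lambda+\mu)G\subseteq\lambda G+\mu G$ and $\lambda\mu G\subseteq\lambda(G+\mu G)$ give
\[
e(\lambda+\mu)\le e(\lambda)+e(\mu),\qquad e(\lambda\mu)\le e(\lambda)+e(\mu).
\]
Also $e(1/\lambda)=e(\lambda)$ for $\lambda\ne0$.

Fix $\xi\in\F$. Since $|\Lambda|^2>q$, the map $(\lambda,\mu)\mapsto\lambda+\xi\mu$ takes the same value at two distinct pairs in $\Lambda^2$. Their second entries differ, so $\xi=(\lambda+\lambda')/(\mu+\mu')$ with all four scalars in $\Lambda$. Hence $e(\xi)\le4e_0$ for every $\xi\in\F$.

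\emph{Step 3: an $\F$-linear subspace.} For additive subgroups $G',G''$, define
\begin{align*}
\operatorname{dist}(G',G'')&=2\dim_2(G'+G'')-\dim_2G'-\dim_2G'',\\
\Psi(G')&=\E_{\lambda\in\F^*}\operatorname{dist}(G',\lambda G).
\end{align*}
We have $(G'\cap G'')+\lambda G\subseteq(G'+\lambda G)\cap(G''+\lambda G)$. Together with the dimension formula, this yields
\[
\Psi(G'+G'')+\Psi(G'\cap G'')\le\Psi(G')+\Psi(G'').
\]
So the sum of two minimizers of $\Psi$ is a minimizer. Let $H$ be the sum of all minimizers. As $\Psi$ is invariant under nonzero scalars, so is $H$. Thus $H$ is an $\F$-linear subspace, and
\[
\operatorname{dist}(H,G)=\Psi(H)\le\Psi(G)\le8e_0 .
\]

Put $K_1=2^{8e_0}$. Then $|H|/|G|\in[1/K_1,K_1]$, and $G$ is covered by at most $K_1$ cosets of $H$. By \eqref{size}, the ratio $|H|/q^\nu$ lies between two positive constants. It is an integer power of $q$, so $\dim H=\nu$ for large $q$.

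A coset of $H$ other than $H$ has $q-1$ distinct dilates, and each contains the same number of elements of $Z$. It therefore contains at most $|Z|/(q-1)$ of them. Consequently
\[
|Z\cap H|\ge\frac{|Z|}K-\frac{K_1|Z|}{q-1}\ge\frac{|Z|}{2K}.
\]
By \eqref{size}, we obtain $|X\cap\PP H|\ge\epsilon_0k_0/(2C_0K)$.

\emph{Step 4: density on both sides.} Apply Steps 1--3 with $\epsilon_0/2$ in place of $\epsilon_0$, and let $\beta_1k_0$ be the resulting lower bound. While the remaining part of $X$ has at least $\epsilon_0k_0^2/2$ orthogonal pairs with $Y$, remove its intersection with the subspace that these steps provide. Each removed piece has at least $\beta_1k_0$ points, so there are at most $C_0/\beta_1$ pieces.

The removed pieces account for at least $\epsilon_0k_0^2/2$ orthogonal pairs. So one of them, say $X'\subseteq\PP H$, satisfies
\[
\frac{\epsilon_0\beta_1}{2C_0}\,k_0^2\le I(X',Y)\le k_0\,|Y\cap\PP H^\perp|+\frac{C_0k_0^2}q .
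\]
For large $q$, the lemma follows with $\beta=\min\{\beta_1,\ \epsilon_0\beta_1/(4C_0)\}$. \qed

\begin{thebibliography}{99}
\small
\bibitem{Ach} D.~Achlioptas. Database-friendly random projections: Johnson--Lindenstrauss with binary coins. \emph{J. Comput. System Sci.}, 66, 2003.
\bibitem{AD} S.~Arunachalam and A.~Dutt. Polynomial-time tolerant testing stabilizer states. \emph{STOC}, 2025.
\bibitem{BR} S.~Bahmani and B.~Raj. A unifying analysis of projected gradient descent for $\ell_p$-constrained least squares. \emph{Appl. Comput. Harmon. Anal.}, 34, 2013.
\bibitem{BDDW} R.~Baraniuk, M.~Davenport, R.~DeVore and M.~Wakin. A simple proof of the restricted isometry property for random matrices. \emph{Constr. Approx.}, 28, 2008.
\bibitem{BL} G.~M.~Bergman and H.~W.~Lenstra. Subgroups close to normal subgroups. \emph{J. Algebra}, 127, 1989.
\bibitem{BKT} J.~Bourgain, N.~Katz and T.~Tao. A sum-product estimate in finite fields, and applications. \emph{Geom. Funct. Anal.}, 14, 2004.
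\bibitem{BDT} R.-D.~Buhai, J.~Ding and S.~Tiegel. Computational-statistical gaps for improper learning in sparse linear regression. \emph{COLT}, 2024.
\bibitem{CZ} T.~T.~Cai and A.~Zhang. Sparse representation of a polytope and recovery of sparse signals and low-rank matrices. \emph{IEEE Trans. Inform. Theory}, 60, 2014.
\bibitem{CIKP} C.~Calabro, R.~Impagliazzo, V.~Kabanets and R.~Paturi. The complexity of Unique $k$-SAT: an isolation lemma for $k$-CNFs. \emph{J. Comput. System Sci.}, 74, 2008.
\bibitem{Cy} M.~Cygan, F.~Fomin, A.~Golovnev, A.~Kulikov, I.~Mihajlin, J.~Pachocki and A.~Soca{\l}a. Tight lower bounds on graph embedding problems. \emph{J. ACM}, 64, 2017.
\bibitem{DG} M.~E.~Davies and R.~Gribonval. Restricted isometry constants where $\ell^p$ sparse recovery can fail for $0<p\le1$. \emph{IEEE Trans. Inform. Theory}, 55, 2009.
\bibitem{DS} D.~L.~Donoho and P.~B.~Stark. Uncertainty principles and signal recovery. \emph{SIAM J. Appl. Math.}, 49, 1989.
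\bibitem{FL} S.~Foucart and M.-J.~Lai. Sparsest solutions of underdetermined linear systems via $\ell_q$-minimization for $0<q\le1$. \emph{Appl. Comput. Harmon. Anal.}, 26, 2009.
\bibitem{GJY} D.~Ge, X.~Jiang and Y.~Ye. A note on the complexity of $L_p$ minimization. \emph{Math. Program.}, 129, 2011.
\bibitem{GVV} A.~Gupte, N.~Vafa and V.~Vaikuntanathan. Sparse linear regression and lattice problems. arXiv:2402.14645, 2024.
\bibitem{IP} R.~Impagliazzo and R.~Paturi. On the complexity of $k$-SAT. \emph{J. Comput. System Sci.}, 62, 2001.
\bibitem{KKMR} J.~Kelner, F.~Koehler, R.~Meka and D.~Rohatgi. Lasso with latents: efficient estimation, covariate rescaling, and computational-statistical gaps. \emph{COLT}, 2024.
\bibitem{KL} S.~Kudria and J.~Luo. Hardness of unique shortest vectors and bounded distance decoding. arXiv:2611.09497, 2026.
\bibitem{LM} G.~Lecu\'e and S.~Mendelson. Sparse recovery under weak moment assumptions. \emph{J. Eur. Math. Soc.}, 19, 2017.
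\bibitem{LMW} H.~Lin, V.~Mirrokni and D.~P.~Woodruff. The condition-number barrier in sparse least squares. arXiv:2608.02588, 2026.
\bibitem{Nat} B.~K.~Natarajan. Sparse approximate solutions to linear systems. \emph{SIAM J. Comput.}, 24, 1995.
\bibitem{Ol} R.~I.~Oliveira. The lower tail of random quadratic forms, with applications to ordinary least squares and restricted eigenvalue properties. arXiv:1312.2903, 2013.
\bibitem{Ru} I.~Z.~Ruzsa. An analog of Freiman's theorem in groups. \emph{Ast\'erisque}, 258, 1999.
\bibitem{Sam} A.~Samorodnitsky. Low-degree tests at large distances. \emph{STOC}, 2007.
\bibitem{Sch} J.~T.~Schwartz. Fast probabilistic algorithms for verification of polynomial identities. \emph{J. ACM}, 27, 1980.
\bibitem{TV} T.~Tao and V.~Vu. \emph{Additive Combinatorics}. Cambridge University Press, 2006.
\bibitem{TP} A.~M.~Tillmann and M.~E.~Pfetsch. The computational complexity of the restricted isometry property, the nullspace property, and related concepts in compressed sensing. \emph{IEEE Trans. Inform. Theory}, 60, 2014.
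\bibitem{source} X.~Yang, H.~Wang, Y.~Zhu and X.~Wang. Minimization over the nonconvex sparsity constraint using a hybrid first-order method. arXiv:2104.04400, 2021.
\bibitem{ZL} R.~Zhang and S.~Li. Optimal RIP bounds for sparse signals recovery via $\ell_p$ minimization. \emph{Appl. Comput. Harmon. Anal.}, 47, 2019.
\bibitem{ZWJ} Y.~Zhang, M.~J.~Wainwright and M.~I.~Jordan. Lower bounds on the performance of polynomial-time algorithms for sparse linear regression. \emph{COLT}, 2014.
\end{thebibliography}
\end{document}
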